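# Reduced-order Smith predictor on a uniform mesh: sharp asymptotic limits on order and decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the finite element Smith predictor of Toledo-Zucco, Gouaisbaut and Chapput for a controllable single-input plant with input delay $D$. The controller consists of a piecewise linear model of the delay line, on a uniform mesh with $N$ nodes, and of two static gains. We determine how far it can be improved by changing the gains. With the original backstepping gains, and a simple real dominant eigenvalue $a>0$, the order needed for stability is asymptotic to an explicit multiple of $(De^{aD})^{5/4}$ as $D\to\infty$. With the best gains, it is asymptotic to $4.756\ldots\,aD$, provided that $a>0$ is an unstable eigenvalue of largest modulus. For a fixed plant and delay, as $N\to\infty$, the decay rate is at most $O(N^{-2})$ with the backstepping gains and asymptotic to $0.1725\ldots\,N/D$ with the best gains. Each of the two optimal constants comes from a construction and a matching obstruction. All results concern the nominal closed loop.

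## I. INTRODUCTION

Prediction is the standard way of controlling a system with a long input delay. The idea goes back to Smith [1]. Its state space versions, which also apply to unstable plants, are finite spectrum assignment [2] and backstepping for the transport equation [3]. The resulting law contains an integral of the past input, which must be approximated.

Quadrature of this integral may destabilize the loop [4], [5]. Strictly proper or filtered approximations remove the difficulty [6], [7]. Finite-dimensional stabilizing controllers exist for every delay [8], rational approximations of the integral are studied in [9], and sufficient stability conditions for approximate backstepping laws are given in [10]. More recently, controllers have been designed on Padé models [11] and on Legendre–Galerkin models [12] of the delay line. Limits on what can be achieved are known for PID controllers [13], and for one controller that must tolerate a whole interval of delays [14].

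Toledo-Zucco, Gouaisbaut and Chapput [15] implement the backstepping law with a sparse finite element model of the transport equation that preserves its energy structure. They give a linear matrix inequality (LMI) that is sufficient for stability, and examples in which two to four controller states are enough. Their work leaves open how the order must grow with the delay, and whether other gains on the same model would do better.

In this article, we answer both questions asymptotically, with exact leading constants. For plants whose instability is governed by a real eigenvalue, in the sense of Section II-D, the backstepping gains need an order exponential in the delay. The best gains work with a mesh size independent of the delay, and we find the critical mesh size. We also find the best decay rate on fine meshes, for every controllable plant. We know of no earlier necessary condition on the order of this controller.

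Several ingredients are borrowed. Assigning one real root of high multiplicity is the idea of multiplicity-induced dominancy [16]. Our Taylor estimates are in the spirit of Szegő's work on the exponential series [17]. Lemma 4 is a classical Hermite–Biehler property [18], and the elimination of exponentials by Wronskians is standard in value distribution theory. The dispersion relation of linear elements is well known [19], as is the harmful effect of spurious high-frequency modes in the control of discretized waves [20].

Section II sets the problem and summarizes the results. Section III describes the model in the frequency domain. Sections IV and V treat the best gains and the backstepping gains, respectively. Section VI gives an example and Section VII concludes.

*Notation.* The letters $c$ and $C$ denote positive constants that may change from line to line. For a polynomial $p$, $\|p\|$ is the largest modulus of its coefficients. Vectors of length $N$ are indexed from $0$ to $m=N-1$, and $e_0,\dots,e_m$ is the canonical basis.

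## II. PROBLEM FORMULATION

### A. System in open loop

The plant is
$$\dot X(t)=AX(t)+BU(t-D),\tag{1}$$
with $X(t)\in\mathbb R^n$, $U(t)\in\mathbb R$ and $D>0$. The pair $(A,B)$ is controllable throughout. An eigenvalue of $A$ is called unstable if its real part is nonnegative.

### B. Controller and closed loop

Let $N\ge2$ and $h=D/m$. Let $\phi=(\phi_0,\dots,\phi_m)^\top$ be the hat functions of the mesh $0,h,\dots,D$. The controller of [15] is
$$E_d\dot{\hat u}_d=A_d\hat u_d+B_dU,\qquad U=K_1\hat u_d+K_2X.\tag{2}$$
Here $B_d=e_m$. The matrix $6E_d/h$ is tridiagonal, with diagonal $(2,4,\dots,4,2)$ and off-diagonal entries $1$. The matrix $2A_d$ is tridiagonal, with diagonal $(-1,0,\dots,0,-1)$, superdiagonal entries $1$ and subdiagonal entries $-1$.

Given $K$ such that $A+BK$ is Hurwitz, the gains used in [15] are
$$K_1=\int_0^DKe^{A(D-\zeta)}B\,\phi(\zeta)^\top d\zeta,\qquad K_2=Ke^{AD}.\tag{3}$$
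We call them the *backstepping gains*.

For any real gains, (1)–(2) is a retarded system. Its characteristic function is $\det(sI-A)\det(sE_d-A_d)F(s)$, where
$$F(s)=1-K_1(sE_d-A_d)^{-1}B_d-K_2(sI-A)^{-1}Be^{-sD}.\tag{4}$$
The *decay rate* is minus the largest real part of the characteristic roots. The loop is *stable* if this rate is positive, which is equivalent to exponential stability.

### C. Problem statement

We seek the least stabilizing order as $D\to\infty$, and the decay rate as $N\to\infty$. We consider both the gains (3) and the best choice among all real $K_1,K_2$.

### D. Main results

Put $\ell(b)=2b+\sqrt{3b^2+9}$, and define three positive constants by
$$
\frac{\theta_*e^{\theta_*}}{\ell(\theta_*)}=\max_{b>0}\frac{be^{-b}}{\ell(b)},\qquad
\delta_*=\max_{b>0}\frac{3b}{3+e^b\ell(b)},\qquad
c_*^4=\frac4{45}\max_{\tau>0}\frac{|\sin\tau|^5}{\tau}.\tag{5}
$$
Numerically, $\theta_*\approx0.2102$, $1/\theta_*\approx4.756$, $\delta_*\approx0.1725$ and $c_*\approx0.493$. We prove the following.

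- If a real $a>0$ is an unstable eigenvalue of largest modulus, the least order over all gains is asymptotic to $aD/\theta_*$ (Theorem 1).
- For every plant and delay, the best decay rate is asymptotic to $\delta_*N/D$ (Theorem 2).
- If $a>0$ is a simple eigenvalue and all others have smaller real part, the backstepping gains have a sharp stability threshold at $N\sim c_*(D|Ke^{AD}B|)^{5/4}$ (Theorem 3).
- For every plant and delay, the decay rate with the backstepping gains is at most $O(N^{-2})$ (Theorem 4).

## III. THE NUMERICAL APPROXIMATION IN THE FREQUENCY DOMAIN

### A. Transfer function of the model

We use the variable $z=hs$. The matrix $T(z)=6(sE_d-A_d)$ has diagonal $(2z+3,4z,\dots,4z,2z+3)$, superdiagonal entries $z-3$ and subdiagonal entries $z+3$. Define
$$Q(z)=\det T(z),\qquad v(z)=6T(z)^{-1}e_m=(sE_d-A_d)^{-1}B_d,$$
$$w=\sqrt{3z^2+9},\qquad x_\pm=2z\pm w,\qquad \rho=\frac{w-3}{w+3}.$$
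We take the principal root, which is holomorphic off the rays $\pm i[\sqrt3,\infty)$. Off these rays, $|\rho|\le|z|^2/3$, and $|x_+|^2-|x_-|^2=8\operatorname{Re}(z\bar w)$ has the sign of $\operatorname{Re}z$. Moreover,
$$x_+x_-=z^2-9,\qquad \frac{x_\pm'}{x_\pm}=\frac{\pm18/w-z}{9-z^2}.\tag{6}$$

**Lemma 1.** *For either choice of the root $w$,*
$$Q=\frac{(w+3)^2x_+^m-(w-3)^2x_-^m}{2w},\qquad v_j=\frac{6t_j(3-z)^{m-j}}{Q},\tag{7}$$
*where $t_j=[(w+3)x_+^j+(w-3)x_-^j]/(2w)$ is a polynomial of degree at most $j$. The polynomial $Q$ is Hurwitz of degree $N$, and $|Q(z)|\le Q(|z|)$. For $\operatorname{Re}z\ge0$,*
$$|v_0|^2+|v_m-1|^2\le1.\tag{8}$$
*For small $z$ with $\operatorname{Re}z\ge0$, uniformly in $j$ and $m$,*
$$v_j=(1+O(z^2))\exp\Big[-(m-j)\Big(z+\frac{z^5}{180}+O(z^7)\Big)\Big].\tag{9}$$

*Proof.* The leading minors of $T$ of order at most $m$ satisfy $t_0=1$, $t_1=2z+3$ and
$$t_{j+1}=4zt_j-(z^2-9)t_{j-1}.$$
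Also $Q=(2z+3)t_m-(z^2-9)t_{m-1}$. The recurrence has characteristic roots $x_\pm$, which gives the formulas for $t_j$ and $Q$. Substitution in $Tv=6e_m$ verifies the formula for $v_j$.

We have $E_d>0$ and $A_d+A_d^\top=-e_0e_0^\top-e_me_m^\top$. Hence, for $\operatorname{Re}z\ge0$, a null vector of $T(z)$ has last entry zero. Since $z+3\ne0$, the rows read from the bottom show that the whole vector is zero. Thus $Q$ is Hurwitz. Its leading coefficient is $\det(6E_d/h)>0$, so all its coefficients are positive. The real part of $v^*(sE_d-A_d)v=\bar v_m$ gives (8).

Finally, write $x_+/(3-z)=e^y$ near $z=0$. Then
$$z=\frac{3\sinh y}{2+\cosh y}=y-\frac{y^5}{180}+O(y^7).$$
By (7),
$$v_j=\frac6{w+3}\cdot\frac{1+\rho(x_-/x_+)^j}{1-\rho^2(x_-/x_+)^m}\,e^{-(m-j)y},$$
and (9) follows. ∎

### B. Attainable characteristic functions

Let $\chi(z)=\det(zI-hA)$ and $M=N+n$.

**Lemma 2.** *Up to nonzero constant factors, the characteristic functions of (1)–(2) with real gains are exactly the functions*
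$$\Delta(z)=P(z)+p(z)Q(z)e^{-mz},\tag{10}$$
*where $P$ and $p$ are real polynomials, $\deg P=M$, $\chi$ divides $P$, and $\deg p\le n-1$.*

*Proof.* The function $\chi QF$ has this form, with $P=\chi Q(1-K_1v)$ and $p=-hK_2\operatorname{adj}(zI-hA)B$. By controllability, $p$ is arbitrary. Since $t_j(3)\neq0$, the polynomials $t_j(3-z)^{m-j}$ vanish at $3$ to distinct orders. They therefore form a basis of the polynomials of degree at most $m$. So $Q(1-K_1v)$ is an arbitrary real polynomial with the same leading term as $Q$. ∎

Thus the gains can change everything in (10) except the factor $\chi$ of the first term and the factor $Q$ of the second.

### C. Exponential rates

For real $t$, let $\psi(t)=\log\ell(|t|)-t$. Since $0<\ell'/\ell\le2/3$ on $[0,\infty)$, the function $\psi$ is strictly decreasing. For $\theta,\delta\ge0$ with $\theta+\delta>0$, define
$$S(\delta)=\min_{b>\delta}\big[\psi(-b)-\log(b-\delta)\big],\qquad \Phi(\theta,\delta)=\psi(\theta)-\log(\theta+\delta)-S(\delta).\tag{11}$$
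A minimizer satisfies $1/(b-\delta)=1+\ell'(b)/\ell(b)$, so $b\ge3/5$. The function $\Phi$ is continuous and strictly decreasing in each variable. The first two definitions in (5) say that
$$\Phi(\theta_*,0)=0,\qquad\Phi(0,\delta_*)=0.$$

## IV. CLOSED-LOOP STABILITY WITH THE BEST GAINS

In this section $K_1$ and $K_2$ are free.

**Theorem 1.** *Let $\theta>0$, $\theta\ne\theta_*$. There is $m_0$, depending only on $n$ and $\theta$, such that the following hold for $m\ge m_0$.*

*(i) If $\theta<\theta_*$ and every unstable eigenvalue $\lambda$ of $A$ satisfies $|\lambda|h\le\theta$, then some gains make (1)–(2) stable.*

*(ii) If $\theta>\theta_*$ and $A$ has a real eigenvalue $a$ with $ah\ge\theta$, then no gains make (1)–(2) stable.*

*Moreover, fix a plant for which a real $a>0$ is an unstable eigenvalue of largest modulus. Then the least $N$ for which stabilizing gains exist is $(1+o(1))\,aD/\theta_*$ as $D\to\infty$.*

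**Theorem 2.** *Fix $(A,B)$ and $D$. The supremum over $K_1,K_2$ of the decay rate of (1)–(2) is $(1+o(1))\,\delta_*N/D$ as $N\to\infty$.*

Both theorems follow from a construction for $\Phi>0$ and an obstruction for $\Phi<0$.

### A. Construction of the gains

For $\delta>0$, put $g_0(z)=(z+\delta)^Me^{mz}/Q(z)$.

**Proposition 1.** *Let $\theta\ge0$ and $\delta>0$ satisfy $\Phi(\theta,\delta)>0$, and let $b$ attain the minimum in (11). Suppose that a convex contour $\Gamma\subset\{|z|\le1/4\}$ encloses the roots of $\chi$ and stays at distance at least $1/m$ from them. Suppose also that $Q$ has no zero on or inside $\Gamma$, and that*
$$\max_\Gamma|g_0|\le C_1(\theta+\delta)^me^{-m\psi(\theta)}.$$
*If $m$ is large enough in terms of $n,\theta,\delta,C_1$, then there is a function $\Delta$ as in Lemma 2 whose only zero in $\operatorname{Re}z\ge-b$ is $-\delta$.*

*Proof.* For $\deg p\le n-1$, let $\mathcal Tp$ be the Taylor polynomial of degree $M-1$ of $pQe^{-mz}$ at $-\delta$. Define the entire function
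$$\mathcal Rp=\frac{pQe^{-mz}-\mathcal Tp}{(z+\delta)^M},$$
and put $\beta=Q(b)e^{mb}(b-\delta)^{-M}$. We claim that
$$|\mathcal Rp(z)|\le(M+1)\,\beta\max_{|t|\le b}|p(t)|\qquad\text{for }\operatorname{Re}z\ge-b.\tag{12}$$

Normalize the maximum to $1$. On the circle $|z+\delta|=b-\delta$ we have $|z|\le b$, hence $|pQ|\le Q(b)$ and $|e^{-mz}|\le e^{mb}$. Cauchy's inequalities give $|\mathcal Tp|\le M\beta|z+\delta|^M$ on and outside the circle. Since $\deg pQ<M$, the maximum principle gives
$$|pQ|\le Q(b)(b-\delta)^{-M}|z+\delta|^M$$
in the same region. This proves (12) on and outside the circle. The maximum principle extends it to the inside.

Let $\mathcal I$ denote Hermite interpolation at the roots of $\chi$:
$$\mathcal Ig(z)=\frac1{2\pi i}\oint_\Gamma\frac{\chi(t)-\chi(z)}{(t-z)\chi(t)}\,g(t)\,dt.$$
Then $\|\mathcal Ig\|\le Cm^n\max_\Gamma|g|$. Consider the system of $n$ real linear equations
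$$p=\mathcal I\big[g_0(1+\mathcal Rp)\big].\tag{13}$$
By (7), $\beta\le Ce^{mS(\delta)}$. Therefore
$$\varepsilon_m:=m^{n+1}\beta\max_\Gamma|g_0|\le Cm^{n+1}e^{-m\Phi(\theta,\delta)}\longrightarrow0.$$
By (12), the map $p\mapsto\mathcal I[g_0\mathcal Rp]$ has norm $O(\varepsilon_m)$. For large $m$, (13) thus has a unique real solution, and $\|p\|\le Cm^n\max_\Gamma|g_0|$. Using (12) again, $|\mathcal Rp|\le C\varepsilon_m<1$ on $\operatorname{Re}z\ge-b$.

Take $P=(z+\delta)^M-\mathcal Tp$, which is real and has degree $M$. Then
$$P=Qe^{-mz}\big[g_0(1+\mathcal Rp)-p\big],$$
so $\chi$ divides $P$ by (13). Finally, $\Delta=(z+\delta)^M(1+\mathcal Rp)$. ∎

### B. An obstruction for all gains

**Proposition 2.** *Fix $n$, and $\theta,\delta\ge0$ with $\theta+\delta>0$ and $\Phi(\theta,\delta)<0$. There is no sequence of functions (10), with $m\to\infty$ and real polynomials of degrees $\deg P=M$ and $\deg p\le n-1$, such that*

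- *$\Delta$ has no zero in $\Pi=\{\operatorname{Re}z>-\delta\}$, and*
- *$P$ has a zero $\lambda_m$ with $\lambda_m\to\theta$.*

The difficulty is that $\Delta$ has infinitely many zeros. By (7), however, its delayed term solves a second-order differential equation whose coefficients have bounded degree. The corresponding operator turns $\Delta$ into a rational function with about $m$ zeros, whose growth we can estimate.

*Proof.* Suppose that such a sequence exists. We pass to subsequences without further mention. For large $m$ we have $p\ne0$, since otherwise $\Delta(\lambda_m)=0$. After scaling, $\|p\|=1$ and $p\to p_\infty\neq0$. We may assume that $\deg p$ is constant and that the imaginary parts of the zeros of $p$ converge in $[-\infty,\infty]$. Since $P(\lambda_m)=0$, Lemma 1 gives
$$|\Delta(\lambda_m)|\le e^{m(\psi(\theta)+o(1))}.\tag{14}$$

*Step 1: the logarithmic derivative converges.* Let $g_m=\Delta'/(m\Delta)$. By Lemma 4 in the Appendix, $\operatorname{Re}g_m\ge-1/2$ in $\Pi$. By Montel's theorem, $g_m$ converges locally uniformly in $\Pi$, either to a holomorphic function $g$ or to $\infty$.

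To exclude the second case, consider
$$W=pQ(\Delta'+m\Delta)-(pQ)'\Delta=pQ(P'+mP)-(pQ)'P,$$
a polynomial of degree less than $2M$. Take a closed disc in $\operatorname{Re}z>0$ that contains no zero of $p_\infty$. On it, $(pQ)'/(pQ)=O(m)$, because $Q$ is Hurwitz. Hence $W=m\,pQ\,\Delta\,k_m$ with $k_m=g_m+O(1)$.

If $g_m\to\infty$, then $W$ has no zero in the disc, so $W'/W=O(m)$ at its center. At that point we also have $k_m'/k_m=-k_m(1/k_m)'=o(g_m)$, and thus
$$W'/W=mg_m+O(m)+o(g_m).$$
This is a contradiction. Therefore $g_m\to g$, with $\operatorname{Re}g\ge-1/2$.

*Step 2: elimination of the delayed term.* By (7), $pQe^{-mz}=f_++f_-$, where
$$f_\pm=\pm p\,\frac{(w\pm3)^2}{2w}\,x_\pm^me^{-mz}.$$
Let $u_\pm=f_\pm'/f_\pm$. From (6) and $w'=3z/w$,
$$d:=u_+-u_-=\frac{12(z^2+3mz-9)}{wz(9-z^2)}.$$
The operator
$$
L=\Big(\partial_z-u_--\frac{d'}d\Big)(\partial_z-u_+)
=\partial_z^2-\Big(u_++u_-+\frac{d'}d\Big)\partial_z+u_+u_-+\frac{u_+'u_--u_+u_-'}{d}
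$$
annihilates $f_+$ and $f_-$. Its coefficients are rational in $(z,w)$. They are invariant under $w\mapsto-w$, which exchanges $u_+$ and $u_-$. They are therefore rational in $z$, with degrees bounded in terms of $n$ alone.

It follows that $H:=L\Delta=LP$ is rational, with $O(1)$ poles and a numerator of degree at most $m+O(1)$. The poles lie among $0$, $\pm3$, $\pm i\sqrt3$, the zeros of $p$, and the two zeros of $z^2+3mz-9$. The last two are real, and tend to $0$ and $-\infty$.

Put $\gamma_\pm=x_\pm'/x_\pm-1$. Locally uniformly in $\Pi$ minus a finite set,
$$\frac{H}{m^2\Delta}\longrightarrow(g-\gamma_+)(g-\gamma_-).\tag{15}$$
The limit is meromorphic in $\Pi$. It is not identically zero, since $\gamma_\pm\to-1$ as $z\to+\infty$ while $\operatorname{Re}g\ge-1/2$. Let $Z$ be the discrete subset of $\Pi$ formed by its zeros and the exceptional finite set. The argument principle, on curves avoiding $Z$, shows that $H$ has $O(1)$ zeros in each compact subset of $\Pi$.

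*Step 3: growth of $H$ along a horizontal line.* Take a small $\eta\in(0,1)$ such that
$$z_1=\theta+i\eta\qquad\text{and}\qquad z_0=-\delta+\eta+i\eta$$
are not in $Z$, and such that $\eta$ is not a limit of imaginary parts of zeros of $p$. Only countably many values are excluded. For large $m$, the poles of $H$ and the zeros of $p$ stay at a distance bounded below from the line $\operatorname{Im}z=\eta$.

By (14), (15) and the boundedness of $g_m$ near $\theta$,
$$|H(z_1)|\le e^{m(\psi(\theta)+C\eta+o(1))}.$$
In the rest of the proof, $C$ is independent of $\eta$. For real $t$, define
$$\nu(t)=\max\Big\{1,\frac{|t+\delta|}{\theta+\delta}\Big\}.$$

We compare $H(t+i\eta)$ with $H(z_1)$ factor by factor. If $\operatorname{Re}\xi\le-\delta$, then $|t-\operatorname{Re}\xi|\le\nu(t)(\theta-\operatorname{Re}\xi)$, and so
$$|t+i\eta-\xi|\le\nu(t)\,|z_1-\xi|.$$
Given $\varepsilon>0$, this inequality holds with an extra factor $e^{\varepsilon/2}$, for all real $t$, whenever $\xi$ lies outside a suitable compact subset of $\Pi$. Indeed, if $0<\operatorname{Re}\xi+\delta\le\varepsilon'$ with $\varepsilon'$ small, the ratio of the real parts has modulus at most $(|t+\delta|+\varepsilon')/(\theta+\delta-\varepsilon')$. If $|\xi|$ is large, use the triangle inequality and $|t-\theta|\le2(\theta+\delta)\nu(t)$.

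By Step 2, only $O(1)$ zeros of $H$ lie in that compact set, and by (15) they stay away from $z_1$. Each of them, and each pole, contributes a factor $O(\nu(t))$ to $|H(t+i\eta)/H(z_1)|$. Hence, for large $m$ and all real $t$,
$$|H(t+i\eta)|\le C'\nu(t)^{m+C'}e^{m(\psi(\theta)+C\eta+\varepsilon)}.\tag{16}$$
Here and below, $C'$ may depend on $\eta$ and $\varepsilon$, but not on $m$ or $t$.

*Step 4: variation of constants.* On the line $z=t+i\eta$, let
$$J=\frac{u_+\Delta-\Delta'}{d\,f_-}=1+\frac{u_+P-P'}{d\,f_-}.$$
The factorization of $L$ gives $J'=-H/(d\,f_-)$.

On this line, $|z^2+3mz-9|\ge\eta^2$. Comparing $p(z)$ with $p(z_1)$ factor by factor gives $|p(z)|\ge\nu(t)^{-n}/C'$. Also, $x_-'/x_-$ is bounded on $\{\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le1\}$, and $|x_-(t)|=\ell(|t|)$ for $t\le0$. Therefore
$$|d\,f_-|\ge\frac{e^{m(\psi(t)-C\eta)}}{C'\nu(t)^{C'}}\qquad\text{for }t\le-\delta+\eta.$$
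In particular, for each large $m$, $J\to1$ as $t\to-\infty$. Combining this bound with (16), we obtain
$$|J'(t+i\eta)|\le C'\nu(t)^{C'}e^{-m(\Lambda(t)-C\eta-\varepsilon)},\qquad \Lambda(t)=\psi(t)-\psi(\theta)-\log\nu(t).\tag{17}$$

The function $\Lambda$ is positive on $(-\infty,-\delta]$. Where $\nu=1$, this holds because $\psi$ is strictly decreasing. Where $\nu>1$, (11) gives $\Lambda\ge-\Phi(\theta,\delta)>0$. Moreover, $\Lambda$ is continuous and $\Lambda(t)/|t|\to1$ as $t\to-\infty$. So there is $c_0>0$, independent of small $\eta$, such that $\Lambda(t)\ge c_0(1+|t|)$ for $t\le-\delta+\eta$.

Choose $\eta$ and $\varepsilon$ with $C\eta+\varepsilon\le c_0/2$. Integrating (17) from $-\infty$ gives $J(z_0)\to1$ as $m\to\infty$. On the other hand, (15) and (17) give
$$J(z_0)=-\frac{(u_+-mg_m)\Delta}{H}(z_0)\,J'(z_0)=O(1/m)\,J'(z_0)\longrightarrow0.$$
This contradiction proves the proposition. ∎

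### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* (i) If $A$ is Hurwitz, zero gains suffice. Otherwise, write $\chi=\chi_u\chi_s$, where $\chi_u$ collects the roots with nonnegative real part. It is enough to construct $P$ and $p$ for $\chi_u$ and multiply both by $\chi_s$. So we assume that $\chi=\chi_u$.

Choose $\theta'\in(\theta,\theta_*)$ and $\delta>0$ with $\Phi(\theta',\delta)>0$. Let $\Gamma$ be the boundary of
$$\{|z|\le\theta',\ \operatorname{Re}z\ge-1/m\}.$$
For large $m$, it encloses the roots of $\chi$ at distance at least $1/m$. For $|z|\le1/4$ we have $|\rho|\le1/48$, and (6) gives $|(\log(x_+/x_-))'|\le2$. Hence
$$|\rho^2(x_-/x_+)^m|\le e^2/48^2<1/2$$
on and inside $\Gamma$. By (7) and Lemma 6 in the Appendix, $|Qe^{-mz}|\ge ce^{m\psi(\theta')}$ there. Proposition 1, applied with $\theta'$, and Lemma 2 provide stabilizing gains.

(ii) Otherwise there are stable loops with $m\to\infty$ and $ah\ge\theta$. Lemma 5 in the Appendix gives
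$$aD=m\,ah\le23(m+1+n).\tag{18}$$
So $ah$ is bounded, and along a subsequence it tends to some $\theta'\ge\theta$. Since $P(ah)=0$ and $\Phi(\theta',0)<0$, this contradicts Proposition 2.

For the last assertion, (18) shows that every stabilizing order tends to infinity with $D$. Apply (i) and (ii) with $\theta$ arbitrarily close to $\theta_*$. ∎

*Proof of Theorem 2.* Let $0<\delta<\delta_*$, and let $\Gamma$ be the circle $|z|=(D\|A\|+1)/m$. On and inside $\Gamma$, (7) gives $|Qe^{-mz}|\ge c\,3^m$ for large $m$, and $|z+\delta|^M\le C\delta^m$. Since $\psi(0)=\log3$, Proposition 1 applies with $\theta=0$. It gives the decay rate $\delta/h=\delta m/D$.

Conversely, let $\delta>\delta_*$, and let $\lambda$ be any eigenvalue of $A$. For all gains, $P(h\lambda)=0$, and $h\lambda\to0$. Since $\Phi(0,\delta)<0$, Proposition 2 shows that a decay rate of at least $\delta m/D$ is attainable for only finitely many $m$. ∎

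## V. CLOSED-LOOP STABILITY WITH THE BACKSTEPPING GAINS

We now fix $K$ and use the gains (3). For the exact predictor, the counterpart of (4) is
$$F_0(s)=1-K(sI-A)^{-1}B=\frac{\det(sI-A-BK)}{\det(sI-A)}.$$
We first express the error $F-F_0$ through the two boundary values of the model.

**Lemma 3.** *Let $V=(1+\|e^{AD}\|)(1+|v_0|+|v_m|)$. For small $h$, large $|s|$ and $Q(z)\neq0$,*
$$F=F_0-K(sI-A)^{-1}e^{AD}B\,(e^{-sD}-v_0)+O\big(h(h+|s|^{-1})V\big).\tag{19}$$
*The thresholds and the implied constant depend only on $A,B,K$.*

*Proof.* Let $G(y)=\int_0^me^{y(m-t)}\phi(ht)^\top v\,dt$, so that $K_1v=hKG(hA)B$. Put
$$\sigma(y)=\int_0^1(1-t)e^{-yt}dt,\qquad \Sigma=\sum_{j=1}^{m-1}e^{(m-j)y}v_j,\qquad \tilde y=\frac{3\sinh y}{2+\cosh y}.$$
Then
$$G=[\sigma(y)+\sigma(-y)]\Sigma+\sigma(y)e^{my}v_0+\sigma(-y)v_m.$$
Multiplying row $j$ of $Tv=6e_m$ by $e^{(m-j)y}$ and summing gives
$$(4+2\cosh y)(z-\tilde y)\Sigma+[2z+3+(z+3)e^{-y}]e^{my}v_0+[2z+3+(z-3)e^y]v_m=6.$$
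Elimination of $\Sigma$ yields
$$(z-\tilde y)G=\alpha_0+\alpha_1e^{my}v_0+\alpha_2v_m.$$
The $\alpha_i$ are independent of $m$, affine in $z$, and holomorphic in $y$ near $0$. At $y=0$ they equal $1$, $-1$ and $0$. Substituting $y=hA$ and using $\tilde y=y+O(y^5)$, we obtain
$$(sI-A+O(h^4))\,hG(hA)=I-v_0e^{AD}+O\big(h(1+|z|)V\big).$$
Solving for $hG(hA)$ and inserting the result in (4) proves (19). ∎

Define
$$\kappa=Ke^{AD}B,\qquad N_*(D)=c_*(D|\kappa|)^{5/4}.$$

**Theorem 3.** *Suppose that $a>0$ is an algebraically simple eigenvalue of $A$ and that all other eigenvalues have real part less than $a$. Fix $K$ with $A+BK$ Hurwitz, and $\varepsilon\in(0,1)$. For all sufficiently large $D$, the loop (1)–(3) is stable for every $N\ge(1+\varepsilon)N_*(D)$, and is not stable for any $N$ with $2\le N\le(1-\varepsilon)N_*(D)$. Moreover, $|\kappa|e^{-aD}$ tends to a positive limit.*

*Proof.* We have $\|e^{At}\|\le Ce^{at}$ for $t\ge0$. The limit of $\kappa e^{-aD}$ is the residue of $K(sI-A)^{-1}B$ at $a$. It is nonzero, because $F_0$ has a pole there. Thus, for large $D$ and $|s|$,
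$$K(sI-A)^{-1}e^{AD}B=\frac\kappa s\big(1+O(|s|^{-1})\big).\tag{20}$$
For $\omega>0$, put $\tau=Dh^4\omega^5/360$. By (5),
$$\frac{2|\kappa\sin\tau|}{\omega}=\Big(\frac{4D^5|\kappa|^5}{45m^4}\cdot\frac{|\sin\tau|^5}\tau\Big)^{1/5}\le\Big(\frac{N_*}m\Big)^{4/5},\tag{21}$$
with equality at the maximizer $\tau_*$ in (5). We argue along arbitrary sequences of pairs $(D,N)$ with $D\to\infty$.

*Stability above the threshold.* Here $h=O(D^{-1/4}|\kappa|^{-5/4})$, so $h\kappa\to0$. In the closed right half-plane, $F/F_0$ is holomorphic, tends to $1$ at infinity, and vanishes exactly at the characteristic roots. By the maximum principle and conjugate symmetry, it suffices to show that $|F/F_0-1|<1$ at $s=i\omega$ for all $\omega\ge0$.

For $\omega\le D$, we use the identity
$$F-F_0=-\int_0^DKe^{A(D-\zeta)}B\,\big[\phi(\zeta)^\top v-e^{-s(D-\zeta)}\big]d\zeta.$$
By (9) and the error bound for linear interpolation, the bracket is $O(|z|^2+m|z|^5)$. So
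$$F-F_0=O\big(|\kappa|(h^2D^2+h^4D^6)\big)=o(1),$$
while $1/F_0$ is bounded on the axis.

For $\omega\ge D$, (8), (19) and (20) give, uniformly,
$$|F/F_0-1|\le(1+o(1))\frac{|\kappa|}\omega\,|e^{-i\omega D}-v_0|+o(1).$$
If $\omega\ge4|\kappa|$, this is at most $1/2+o(1)$. If $D\le\omega\le4|\kappa|$, then $z\to0$ and $\tau=O(1)$, so (9) gives
$$|e^{-i\omega D}-v_0|=2|\sin\tau|+O(h^2\omega^2).$$
The last term contributes $O(h^2\kappa^2)=o(1)$. By (21), $|F/F_0-1|\le(1+\varepsilon)^{-4/5}+o(1)$. This proves stability.

*No stability below the threshold.* Suppose that the loops are stable and that $N\le(1-\varepsilon)N_*$. By (18), $m\to\infty$. By Theorem 1(ii), $ah\le1/4$ eventually. Along a subsequence, one of two cases occurs.

1. $h|\kappa|\to\infty$. Set $\omega_0=|\kappa|/2$ and $Y=\kappa/(i\omega_0)$.
2. $h|\kappa|$ is bounded. Define $\omega_0$ by $Dh^4\omega_0^5=360\tau_*$, and set $Y=\kappa(1-e^{-2i\tau_*})/(i\omega_0)$.

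In the first case $|Y|=2$, and in the second $|Y|=(N_*/m)^{4/5}$. In both cases, $\omega_0\to\infty$ and $c\le\log|Y|\le CD$. Choose $s_0$ with $e^{s_0D}=Y$ and $|\operatorname{Im}s_0-\omega_0|\le\pi/D$. Consider $s=s_0+\xi/D$ with $|\xi|\le c/2$. These points satisfy $\operatorname{Re}s>0$ and $s=i\omega_0+O(1)$. We claim that, uniformly in $\xi$,
$$F(s_0+\xi/D)\longrightarrow1-e^{-\xi}.\tag{22}$$
Hurwitz's theorem then gives a root with positive real part, a contradiction.

In case 1, $|z|\to\infty$. Multiply row $j$ of $Tv=6e_m$ by $(3/2)^{m-j}$ and use the unknowns $(3/2)^{m-j}v_j$. For $|z|\ge30$, the resulting matrix is diagonally dominant by rows, with margin at least $|z|/4$. Hence
$$|v_j|\le24|z|^{-1}(2/3)^{m-j}.$$
Entry $j$ of $K_1$ is $O(he^{ah(m-j)})$, and $e^{1/4}<3/2$. So $K_1v=O(h/|z|)\to0$, and (4) and (20) give (22).

In case 2, $h\to0$, $z\to0$ and $mz^5\to360i\tau_*$. By (9), $v_0=e^{-sD}(e^{-2i\tau_*}+o(1))$. By (8), the error in (19) is $O(h|\kappa|(h+1/\omega_0))=o(1)$. Now (19) and (20) give (22). ∎

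**Remark 1.** The LMI of [15] is sufficient for stability. It is therefore infeasible, for every number of Legendre polynomials, in the range where Theorem 3 excludes stability. In the range of Theorem 1(ii), it is infeasible for all gains.

Refining the mesh also has a cost when the gains (3) are kept.

**Theorem 4.** *Fix $A,B,K$ and $D$. For large $N$, the loop (1)–(3) has a characteristic root with $|\operatorname{Re}s|\le CN^{-2}$. Its decay rate is thus at most $CN^{-2}$.*

*Proof.* For $|\xi-2\pi|\le1$, take $z=i\sqrt{3-\xi^2/m^2}$ and the root $w=\sqrt3\,\xi/m$. Then
$$x_\pm^m=(2z)^m\big(e^{\mp i\xi/2}+O(1/m)\big),\qquad |(3-z)/(2z)|^m=O(1).$$
Let $R=2w(2z)^{-m}$. By (7),
$$RQ=-18i\sin(\xi/2)+O(1/m),\qquad RQv_0=O(1),\qquad RQv_m=O(1).$$
Here $|s|$ is of order $m$ and $e^{-sD}$ is bounded. So (19) gives $F=1+O((1+|v_0|+|v_m|)/m)$. The holomorphic function $RQF$ of $\xi$ therefore equals $-18i\sin(\xi/2)+O(1/m)$. By Rouché's theorem, it has a zero $\xi=2\pi+O(1/m)$. At this zero, $\operatorname{Re}z=O(m^{-3})$, and hence $\operatorname{Re}s=O(m^{-2})$. ∎

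## VI. EXAMPLE

Consider the first example of [15], which comes from [4]: $A=B=1$ and $K=-2$. The desired decay rate is $1$, and $|\kappa|=2e^D$. Table I evaluates the leading terms of Theorems 1 and 3. These values are not certified thresholds at finite $D$. At $D=1$, for instance, $N=2$ already suffices [15].

**Table I. Leading terms of the required order**

| $D$ | Backstepping gains, $N_*(D)$ | Best gains, $D/\theta_*$ |
|---|---|---|
| 5 | $4.5\times10^3$ | 24 |
| 10 | $5.6\times10^6$ | 48 |
| 20 | $3.6\times10^{12}$ | 95 |

The construction can also be certified at a finite order. For $n=1$, the polynomial $p$ is a constant, and (13) reads $p=g_0(h)[1+p\,(\mathcal R1)(h)]$. By (12), the conclusion of Proposition 1 holds for any $b>\delta$ such that
$$\epsilon:=(M+1)\frac{Q(b)}{Q(h)}\,e^{m(b+h)}\Big(\frac{h+\delta}{b-\delta}\Big)^M<\frac12,$$
because then $|\mathcal Rp|\le\epsilon/(1-\epsilon)<1$.

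Take $D=10$, $N=111$, $h=\delta=1/11$ and $b=8/11$. Formula (7) gives $Q(b)/Q(h)<e^{43}$, so
$$\epsilon<113\,e^{133}(2/7)^{112}<0.08.$$
With 111 controller states, the loop therefore has the desired decay rate. The root $s=-1$ has multiplicity 112, and all other roots satisfy $\operatorname{Re}s<-8$.

**Remark 2.** These gains are very ill-conditioned: in this example, $|K_2|$ is about $10^{-71}$. The construction shows that the obstruction of Proposition 2 cannot be improved. We make no robustness claim for it.

## VII. CONCLUSIONS AND FUTURE WORK

We have determined the asymptotic limits of the finite element Smith predictor on a uniform mesh. Under the eigenvalue assumptions of Theorems 1 and 3, changing only the gains lowers the required order from $c_*(D|Ke^{AD}B|)^{5/4}$ to $aD/\theta_*$, and no gains lower this leading term further. For a fixed plant and delay, the best gains raise the decay rate from at most $O(N^{-2})$ to $(1+o(1))\delta_*N/D$.

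When the unstable eigenvalues of largest modulus are not real, Theorem 1 still gives an order linear in $D$, but we have not determined the best constant. Other open questions are the best nonuniform mesh and the order needed when a robustness margin is prescribed.

## APPENDIX

### A. Two properties of stable quasipolynomials

In this subsection, $\Delta=P+\tilde Qe^{-mz}$, where $P$ and $\tilde Q$ are real polynomials and $\deg\tilde Q<\deg P=M$.

**Lemma 4.** *If $\Delta$ has no zero in a half-plane $\operatorname{Re}z>x_0$, then $\operatorname{Re}(\Delta'/\Delta)\ge-m/2$ there.*

*Proof.* A real translation preserves the form of $\Delta$. It therefore suffices to prove the inequality on the imaginary axis when $\Delta$ has no zero in $\operatorname{Re}z\ge0$. The function
$$\Theta(z)=\frac{\Delta(-z)e^{-mz}}{\Delta(z)}=\frac{P(-z)e^{-mz}+\tilde Q(-z)}{\Delta(z)}$$
is holomorphic and bounded in that half-plane, and has modulus one on the axis. By the Phragmén–Lindelöf principle, $|\Theta|\le1$. On the axis, this implies
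$$0\ge\operatorname{Re}(\Theta'/\Theta)=-m-2\operatorname{Re}(\Delta'/\Delta).\qquad∎$$

**Lemma 5.** *If $\Delta$ has no zero in $\operatorname{Re}z>0$ and $P(\theta)=0$ for some $\theta>0$, then $m\theta\le23M$.*

*Proof.* Since $\Delta(\theta)\ne0$, we can normalize $\max_{[0,\theta]}|\tilde Q|=1$. Put $\epsilon=e^{-m\theta/2}$. Then $|\Delta(\theta)|\le\epsilon^2$, so Lemma 4 gives $|\Delta|\le\epsilon$ on $[0,\theta]$. Hence $|P|\le2\epsilon$ on $[\theta/2,\theta]$.

By Chebyshev's extremal inequality, a polynomial of degree at most $M$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2r)^M$ on $[-r,r]$, for $r\ge1$. With $r=3$, we get $|P|\le2\cdot6^M\epsilon$ on $[0,\theta]$. It follows that $|\tilde Q|\le3\cdot6^M\epsilon^{1/2}$ on $[0,\theta/4]$. With $r=7$, we get $1\le3\cdot84^Me^{-m\theta/4}$, which proves the claim. ∎

### B. A minimum on a disc

**Lemma 6.** *If $|z|\le\theta\le1/4$, then $|x_+(z)e^{-z}|\ge e^{\psi(\theta)}$.*

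*Proof.* Write
$$\log x_+(z)-z=\log3-z/3+\sum_{k\ge2}a_kz^k,$$
with real $a_k$. By (6), the Taylor coefficients of $x_+'/x_+$ are dominated in modulus by those of $[6(1-z^2/3)^{-1/2}+z]/(9-z^2)$. This function equals $2/3$ at $0$ and is less than $0.78$ at $1/2$. Since $k\theta^{k-1}\le2^{1-k}$,
$$\sum_{k\ge2}k^2|a_k|\theta^{k-1}\le\sum_{k\ge2}k|a_k|2^{1-k}<0.78-\tfrac23<\tfrac13.$$
For $z=\theta e^{i\varphi}$, the inequality $1-\cos k\varphi\le k^2(1-\cos\varphi)$ now gives
$$\log|x_+(z)e^{-z}|-\psi(\theta)\ge(1-\cos\varphi)\Big(\frac\theta3-\sum_{k\ge2}k^2|a_k|\theta^k\Big)\ge0.$$
The minimum principle for harmonic functions extends this to the disc. ∎
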